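# A parallel reweighting method for monotone LCPs with sparse solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a sparse solution makes a linear complementarity problem (LCP) with a symmetric positive semidefinite matrix solvable in few parallel rounds. One round consists of at most $n+1$ independent linear systems of order $n$. After $O(k\log n\log(\Delta_0/\epsilon))$ rounds, where $\Delta_0$ is an explicit initial gap, our deterministic algorithm returns a nonnegative vector whose quadratic objective exceeds that of any $k$-sparse vector in $[0,R]^n$ by at most $\epsilon$. No restricted isometry, rank or uniqueness assumption is needed. Thus $k\log n$ replaces the factor $\sqrt n$ in the number of sequential steps of interior point methods, also for linear programs in standard form. The total work is polynomial but larger than that of these methods, and the output need not itself be sparse. For nonsymmetric monotone LCPs, $O(k^2\log^2 n\log(R/\epsilon))$ rounds determine, within $\epsilon$, a complementary index set valid for all $k$-sparse solutions whose entries and slacks are at most $R$.

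**MSC:** 90C33; 90C20; 68W10

**Keywords:** linear complementarity problems; sparsest solutions; reweighted least squares; parallel complexity

## 1 Introduction

Let $M\in\mathbb R^{n\times n}$ with $n\ge2$, let $q\in\mathbb R^n$, and put $F(x)=Mx+q$. The problem LCP$(q,M)$ asks for a vector $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.$$
Its solution set SOL$(q,M)$ is the zero set of the residual $\mathbf F_{\min}(x)=\min\{x,F(x)\}$. The problem is monotone if $x^TMx\ge0$ for all $x$. If $M$ is also symmetric, the solutions are exactly the minimizers of
$$f(x)=\tfrac12x^TMx+q^Tx\quad\text{over }x\ge0.\tag{1}$$
A vector is $k$-sparse if it has at most $k$ nonzero entries.

Sparse solutions of LCPs arise in games and in portfolio selection, and have been studied in [1–4]. Finding a sparsest solution is NP-hard. Shang and Nie [1] therefore consider the relaxation
$$\min\|x\|_1\quad\text{s.t.}\quad x\in\mathrm{SOL}(q,M),\tag{2}$$
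and propose a shrinkage-thresholding projection method. Their experiments use symmetric positive semidefinite matrices, and the reported iteration counts do not grow with $n$. This raises a basic question: does the mere existence of a sparse solution allow an LCP to be solved to high accuracy in a number of steps that hardly depends on $n$?

Positive answers are known under structural assumptions. For Z-matrices, Chandrasekaran's algorithm [5] solves at most $k$ linear systems when a $k$-sparse solution exists. The $l_1$ homotopy method has a similar $k$-step property under incoherence [6]. For general monotone LCPs, interior point methods take $O(\sqrt n)$ Newton steps to halve the gap [7], and the recent improvement for sufficient matrices [8] retains this bound in the monotone case. Up to logarithms, $\sqrt n$ can be replaced by $\sqrt{\text{rank}}$ for linear programs [9] and by $n^{1/3}$ for symmetric M-matrices [10]. None of these interior point bounds benefits from sparsity of the solution.

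In this paper we answer the question for parallel algorithms. A *round* is the simultaneous solution of at most $n+1$ symmetric positive definite systems of order $n$. We use exact arithmetic. A round, including our bookkeeping, then takes parallel time $O(\log^2n)$ on polynomially many processors [11]. Our results are the following.

- For every symmetric positive semidefinite $M$, we find $x\ge0$ with $f(x)\le f(y)+\epsilon$ for all $k$-sparse $y\in[0,R]^n$ in $O(k\log n\log(\Delta_0/\epsilon))$ rounds, where $\Delta_0$ is given in (9). This is Theorem 3.1. It applies to the LCP, to model (2) and to linear programs in standard form, whenever they have a $k$-sparse solution.
- For every monotone $M$, we identify in $O(k^2\log^2n\log(R/\epsilon))$ rounds an approximate complementary index set for all $k$-sparse solutions whose entries and slacks are at most $R$. This is Theorem 4.1. It yields such a solution exactly if the solution is unique and nondegenerate, and approximately if $M$ is positive definite.

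The first bound improves on $\sqrt n$ whenever $k\log n=o(\sqrt n)$. If $k$ and $\log(\Delta_0/\epsilon)$ are polylogarithmic in $n$, it gives polylogarithmic parallel time with polynomial work, whereas enumerating supports takes $n^{\Theta(k)}$ work. The gain concerns the number of sequential steps only.

Several ingredients have predecessors. The inner routine is a damped form of iteratively reweighted least squares. Earlier analyses assume a null space property [12], or give bounds polynomial in the dimension and in $1/\epsilon$ [13, 14]. Shrinking upper bounds on single coordinates follows Chubanov [15], and the multiplicative update in Section 4 follows Littlestone [16] and Clarkson [17]. We add two ideas. Limiting the rate at which weights decrease makes the inner iteration count depend on sparsity. A pool of $n$ feasible points then converts constant accuracy into linear convergence.

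Section 2 analyzes a penalized approximation and the inner routine. Section 3 gives the algorithm for symmetric matrices and its consequences. Section 4 treats nonsymmetric matrices.

Throughout, $1\le k\le n$. We write $e$ for the all-ones vector, $e_i$ for a unit vector, and $e_S$ for the indicator vector of a set $S$. We put $v_+=\max\{v,0\}$ and $v_-=\max\{-v,0\}$. Products $u\circ v$ and quotients $u/v$ are componentwise, and $\|\cdot\|$ is the Euclidean norm.

## 2 The $l_1$ penalized approximation

Let $\varphi:\mathbb R^n\to\mathbb R$ be a convex quadratic function and let $L:\mathbb R^n\to\mathbb R^m$ be an injective affine map. We replace the constraint $L(z)\ge0$ by a penalty:
$$\Phi(z)=\varphi(z)+2\|L(z)_-\|_1.$$
Fix $b\in\mathbb R^m$ with $b\ge e/m$ and $\|b\|_1\le3k$. We call $y$ *admissible* if
$$0\le L(y)\le b+e_S\quad\text{for some }S\text{ with }|S|\le k.$$
The following damped reweighting (DRW) routine knows $b$ and $k$, but neither $y$ nor $S$.

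**DRW Routine**

**Input:** $\varphi$, $L$, $b$, $k$ and $\delta\in(0,1]$.

**Step 0:** Set $\tau=\delta/(280k)$, $\beta=1+4\tau$, $T=\lceil(8/\tau)\ln(7km^2/\tau)\rceil$, $w^0=b$ and $t=0$.

**Step 1:** Let $z^t$ minimize $H(\cdot,w^t)$, where
$$H(z,w)=\varphi(z)+\sum_{j=1}^m\Big(\frac{L_j(z)^2}{2w_j}+\frac{\beta^2w_j}{2}-L_j(z)\Big).$$

**Step 2:** If $t=T$, return an iterate with the least value of $\Phi$. Otherwise put
$$w_j^{t+1}=\max\{|L_j(z^t)|/\beta,\ (1-\tau)w_j^t,\ \tau b_j\},$$
increase $t$ by one, and go to Step 1.

Since $L$ is injective, Step 1 is one positive definite linear system.

**Theorem 2.1** *The DRW routine solves $O((k/\delta)\log(m/\delta))$ linear systems. Its output $z$ satisfies $\Phi(z)\le\varphi(y)+\delta$ for every admissible $y$.*

*Proof* The count follows from $k\le m$. Suppose that $y$ is admissible, with set $S$, and that $\Phi(z^t)>\varphi(y)+\delta$ for $t=0,\dots,T$. Put
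$$v^*=L(y),\qquad g_t=H(z^t,w^t)-\varphi(y),\qquad W_t=\|w^t\|_1.$$
For scalars $v$ and $w>0$ we have $v^2/(2w)+w/2-v\ge2v_-$. Also $(\beta^2-1)/2\ge4\tau$. Hence
$$g_t>\delta+4\tau W_t\qquad(0\le t\le T).\tag{3}$$
Comparing $z^0$ with $y$ and using $\beta^2\le2$, we get
$$g_0\le\sum_j\Big(\frac{(v_j^*)^2}{2b_j}+b_j\Big)\le2\|b\|_1+\sum_{j\in S}\frac1{b_j}\le7km.\tag{4}$$

For a fixed $t<T$, write $w=w^t$, $v=L(z^t)$ and $\rho_j=|v_j|/(\beta w_j)$. Note that $w\ge\tau b$. Define
$$A=\frac{\beta^2}2\sum_jw_j(1-\rho_j^2)_+,\qquad E=\frac{\beta^2}2\sum_jw_j(\rho_j-1)_+^2.$$

*An upper bound on $g_t$.* Optimality of $z^t$ and convexity of $\varphi$ give
$$\varphi(z^t)-\varphi(y)\le(v/w-e)^T(v^*-v).$$
Substitute this into $g_t$. Since $v^*\ge0$ and $\|v^*\|_1\le4k$, we obtain
$$g_t\le\frac{\beta^2}2\sum_jw_j(1-\rho_j^2)+\sum_jv_j^*(\beta\rho_j-1)\le A+16k\tau+\beta\sum_jv_j^*(\rho_j-1)_+.\tag{5}$$

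*The decrease of $g_t$.* Let $\mu_j=w_j^{t+1}/w_j$. Then
$$g_t-g_{t+1}\ge H(z^t,w^t)-H(z^t,w^{t+1})=\frac{\beta^2}2\sum_jw_jD_j,\qquad D_j=(1-\mu_j)\Big(1-\frac{\rho_j^2}{\mu_j}\Big).$$
If $\rho_j\ge1$, then $\mu_j=\rho_j$ and $D_j=(\rho_j-1)^2$. If $\rho_j<1$, then $\rho_j\le\mu_j\le1$, so $D_j\ge0$. In particular, $g_t$ is nonincreasing.

When $\rho_j<1$, one of three cases holds, according to the term attaining the maximum in Step 2:

- $\mu_j=\rho_j\ge1-\tau$, and then $1-\rho_j^2\le2\tau$;
- $\mu_j=1-\tau\ge\rho_j$, and then $D_j/\tau\ge1-\rho_j^2-\tau$;
- $\tau b_j\ge(1-\tau)w_j$, and then $w_j\le2\tau b_j$.

In each case $w_j(1-\rho_j^2)\le w_jD_j/\tau+2\tau w_j+2\tau b_j$. Summing and using (3), we find
$$A+\frac E\tau\le\frac{g_t-g_{t+1}}\tau+\beta^2\tau(W_t+3k)\le\frac{g_t-g_{t+1}}\tau+\frac{g_t}2+6k\tau.\tag{6}$$

*The last sum in (5).* Let $\gamma_j^t=\ln\max\{\rho_j,1\}$, with $\rho_j$ taken at iteration $t$. Step 2 gives
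$$\ln(w_j^{t+1}/w_j^t)\ge\gamma_j^t-2\tau.$$
By (3) and (4), $w_j^T/b_j\le mg_0/(4\tau)\le7km^2/\tau$. Therefore, for every $j$,
$$\sum_{t<T}\gamma_j^t\le\ln(7km^2/\tau)+2\tau T\le3\tau T.$$
Thus the nonnegative numbers $c_t=(b+e_S)^T\gamma^t$ have sum at most $12k\tau T$. At least $T/2$ indices $t<T$ satisfy $c_t\le24k\tau<1$. Fix such an index.

For $j\in S$ we have $\gamma_j^t\le1$, so $\beta(\rho_j-1)_+=\beta(\exp(\gamma_j^t)-1)\le2\gamma_j^t$. For every $j$, the inequalities $r\le\ln(1+r)+r^2/2$ for $r\ge0$ and $b_j\le w_j/\tau$ give
$$\beta b_j(\rho_j-1)_+\le2b_j\gamma_j^t+\frac{\beta^2}{2\tau}w_j(\rho_j-1)_+^2.$$
As $v^*\le b+e_S$, it follows that
$$\beta\sum_jv_j^*(\rho_j-1)_+\le2c_t+\frac E\tau\le48k\tau+\frac E\tau.\tag{7}$$

Combining (5), (6) and (7) yields
$$\frac{g_t}2\le\frac{g_t-g_{t+1}}\tau+70k\tau.$$
Here $70k\tau=\delta/4<g_t/4$. Hence $g_{t+1}\le(1-\tau/4)g_t$ for at least $T/2$ indices. Consequently
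$$g_T\le7km\exp(-\tau T/8)\le\tau/m<\delta,$$
which contradicts (3). □

## 3 Feasibility repair, algorithm, and convergence

In this section $M$ is symmetric positive semidefinite and $f$ is given by (1).

The cost in Theorem 2.1 grows with $1/\delta$, and the output may be infeasible. We overcome both difficulties by keeping one nonnegative point $p^j$ for each coordinate $j$. The entry $p_j^j$ sets the scale of that coordinate, and the point $p^j$ is used to repair a violation in it.

**Lemma 3.1** *Let $p^1,\dots,p^n\ge0$ with $a_j:=p_j^j>0$, and let $l\ge0$ and $\Delta>0$. Let $z$ be the output of DRW for*
$$\varphi=\frac f{8\Delta},\qquad L(z)=\frac{z-l}{8a},\qquad b=\frac en,\qquad\delta=\frac1{32}.$$
*Define*
$$\nu_j=\frac{(z_j-l_j)_-}{a_j},\qquad\nu=\sum_j\nu_j,\qquad x(l)=\frac{z+\sum_j\nu_jp^j}{1+\nu}.$$
*Then $x(l)\ge l/(1+\nu)\ge0$. Suppose further that $y\ge l$ is $k$-sparse and that*
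$$y_j\le8p_j^j,\qquad f(p^j)\le f(y)+\Delta\qquad(j=1,\dots,n).\tag{8}$$
*Then $f(x(l))\le f(y)+\Delta/4$. If moreover $f(x(l))>f(y)$, then $x(l)\ge l/2$.*

*Proof* All $p^j$ are nonnegative, so $(1+\nu)x_j(l)\ge z_j+\nu_ja_j\ge l_j$.

Under (8), the vector $L(y)$ lies in $[0,1]^n$ and vanishes outside the support of $y$. Hence $y$ is admissible, and Theorem 2.1 gives
$$f(z)+2\Delta\nu\le f(y)+\Delta/4.$$
By convexity and (8),
$$f(x(l))-f(y)\le\frac{f(z)-f(y)+\nu\Delta}{1+\nu}\le\frac{(1/4-\nu)\Delta}{1+\nu}.$$
The right side is at most $\Delta/4$, and it is positive only if $\nu<1/4$. Both remaining claims follow. □

This leads to the parallel reweighting and repair (PRR) algorithm.

**PRR Algorithm**

**Input:** $M$, $q$, $k$, $R>0$ and $\epsilon>0$.

**Step 0:** Set $p^j=Re$ for all $j$, and set $\Delta=\Delta_0$, where
$$\Delta_0=\tfrac12R^2e^TMe+R\|q\|_1+2\epsilon.\tag{9}$$

**Step 1:** Put $a_j=p_j^j$. Using Lemma 3.1, compute in parallel the $n+1$ points
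$$x^0=x(0),\qquad x^i=x(2a_ie_i)\quad(i=1,\dots,n).$$

**Step 2:** For each $i\ge1$, test whether
$$x_i^i\ge a_i\quad\text{and}\quad f(x^i)\le f(x^0)+\Delta/4.\tag{10}$$
If so, replace $p^i$ by $x^i$. Otherwise replace $p^i$ by $(p^i+3x^0)/4$.

**Step 3:** If $\Delta\le2\epsilon$, return a point with the least value of $f$ among all points ever computed in Step 1. Otherwise halve $\Delta$ and go to Step 1.

The points $p^j$ stay nonnegative and the entries $p_j^j$ stay positive, so the algorithm is well defined. Each of its linear systems can be written with a matrix $M+D$, where $D$ is positive diagonal.

**Theorem 3.1** *Let $M$ be symmetric positive semidefinite. The PRR algorithm stops after*
$$O\big(k\log n\,\log(\Delta_0/\epsilon)\big)$$
*rounds, where the implied constant is absolute. Its output $x$ is nonnegative and satisfies*
$$f(x)\le\min\{f(y):0\le y\le Re,\ \|y\|_0\le k\}+\epsilon.$$

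*Proof* Step 1 is executed $\lceil\log_2(\Delta_0/\epsilon)\rceil$ times. Each execution takes $O(k\log n)$ rounds by Theorem 2.1. The output is nonnegative by Lemma 3.1.

Fix a $k$-sparse $y\in[0,R]^n$. If some point computed in Step 1 has value at most $f(y)$, there is nothing to prove. We may therefore assume that all these points have value greater than $f(y)$.

We claim that (8) holds whenever Step 1 begins. Initially $y_j\le R=p_j^j$, and $y^TMy\ge0$ gives
$$f(Re)-f(y)\le\tfrac12R^2e^TMe+q^T(Re-y)\le\Delta_0.$$

Assume (8) at the start of an iteration. Lemma 3.1 with $l=0$ gives
$$f(y)<f(x^0)\le f(y)+\Delta/4.\tag{11}$$
If (10) holds for $i$, the new point $p^i=x^i$ satisfies $8p_i^i\ge8a_i\ge y_i$. By (11), it also satisfies $f(p^i)\le f(y)+\Delta/2$.

Suppose that (10) fails. Then $y_i<2a_i$. Indeed, otherwise Lemma 3.1 would apply with $l=2a_ie_i$ and give
$$x_i^i\ge a_i,\qquad f(x^i)\le f(y)+\Delta/4<f(x^0)+\Delta/4.$$
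The new point therefore satisfies $8p_i^i\ge2a_i>y_i$. By convexity, (8) and (11), it also satisfies
$$f(p^i)-f(y)\le\frac\Delta4+\frac34\cdot\frac\Delta4<\frac\Delta2.$$

In both cases (8) holds with $\Delta/2$ in place of $\Delta$, which proves the claim. In the last iteration, (11) gives $f(x^0)\le f(y)+\epsilon$. □

We now translate this bound to the LCP and to model (2). Put $\Lambda=1+\operatorname{tr}M$ and
$$\mathcal L=\log\frac{n\Lambda(1+\|q\|)(1+R)}\epsilon.$$

**Corollary 3.1** *Let $M$ be symmetric positive semidefinite and let $0<\epsilon\le1$. Suppose that LCP$(q,M)$ has a $k$-sparse solution $y\le Re$.*

(i) *In $O(k\mathcal L\log n)$ rounds one can compute $x\ge0$ with*
$$\|\mathbf F_{\min}(x)\|\le\epsilon,\qquad\|x\|_1\le\|y\|_1+\epsilon.$$
*The first inequality can be achieved within this bound without knowing $k$.*

(ii) *If $y$ is the unique solution of (2), the point computed in (i) with known $k$ satisfies $\|x-y\|\le C\epsilon$, where $C$ depends only on $M$ and $q$.*

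*Proof* (i) Let $\lambda=\epsilon^2/(2\Lambda(kR+1))$. Apply Theorem 3.1 with $q+\lambda e$ in place of $q$ and with accuracy $\lambda\epsilon$. It gives
$$f(x)+\lambda\|x\|_1\le f(y)+\lambda\|y\|_1+\lambda\epsilon.$$
Since $y$ minimizes (1), this implies the bound on $\|x\|_1$. It also implies
$$f(x)-f(y)\le\epsilon^2/(2\Lambda).\tag{12}$$

Let $G=\min\{\Lambda x,F(x)\}$. Then $x-G/\Lambda\ge0$, $F(x)^TG\ge\|G\|^2$ and $\|G\|\ge\|\mathbf F_{\min}(x)\|$. As $\|M\|\le\Lambda$,
$$f(y)\le f(x-G/\Lambda)\le f(x)-\|G\|^2/(2\Lambda).$$
Together with (12), this proves the residual bound. If $k$ is unknown, try the values $1,2,4,\dots$, capped at $n$, until the residual is at most $\epsilon$.

(ii) Consider the linear system
$$z\ge0,\qquad M(z-y)=0,\qquad F(y)^Tz\le0,\qquad e^Tz\le e^Ty.$$
Each of its solutions solves the LCP and has $l_1$ norm at most $\|y\|_1$. So $y$ is its only solution. We have
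$$f(x)-f(y)=\tfrac12(x-y)^TM(x-y)+F(y)^Tx,$$
and both terms are nonnegative. By (12), $\|M(x-y)\|\le\epsilon$ and $F(y)^Tx\le\epsilon$. Thus $x$ violates each constraint by at most $\epsilon$. By Hoffman's theorem [18], the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining constraints. This proves (ii). □

In particular, if a sparsest solution is the unique solution of (2), it can be approximated to any accuracy with logarithmic dependence on that accuracy.

**Corollary 3.2** *Suppose that the linear program $\min\{c^Tx:Ax=h,\ x\ge0\}$ has a $k$-sparse optimal solution $y\le Re$, and a dual optimal solution of norm at most $R$. Let $0<\epsilon\le1$. Then a point $x\ge0$ with $c^Tx\le c^Ty+\epsilon$ and $\|Ax-h\|\le\epsilon$ can be computed in*
$$O\Big(k\log n\,\log\frac{n(1+R+\|A\|+\|h\|+\|c\|)}\epsilon\Big)$$
*rounds.*

*Proof* Apply Theorem 3.1 to $c^Tx+(R+1)\|Ax-h\|^2/\epsilon$, ignoring its constant term. With $d=\|Ax-h\|$, we get
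$$c^Tx+(R+1)d^2/\epsilon\le c^Ty+\epsilon.$$
The dual solution gives $c^Tx\ge c^Ty-Rd$. Hence $(R+1)d^2/\epsilon\le Rd+\epsilon$, which forces $d\le\epsilon$. □

## 4 Nonsymmetric monotone problems

Now let $M$ be any monotone matrix. Formulation (1) is no longer available, and the slack $F(y)$ of a sparse solution $y$ is usually dense. We maintain upper bounds on both $y$ and $F(y)$, and halve one of the two bounds in every coordinate.

The basic step is a test for a single index $i$. It is stated for an affine map $\tilde F$ with monotone linear part $\tilde M$.

**Coordinate Test**

**Input:** $\tilde F$, $k$ and an index $i$.

**Step 0:** Set $\pi=(k/n)e$ and $l=e_i/2$.

**Step 1:** Let $z$ be the output of DRW with $m=2n$ and
$$\varphi(z)=z^T\tilde F(z),\qquad L(z)=\big(z-l,\ 2\pi\circ\tilde F(z)\big),\qquad b=\frac em+(0,2\pi),\qquad\delta=\frac1{20}.$$
If $\Phi(z)>1/20$, return "variable".

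**Step 2:** Put $\sigma=\tilde F(z)_-$ and $\eta=1/(1+20\pi^T\sigma)$. Replace $\pi$ by
$$\frac{\pi\circ(e+\eta\sigma)}{1+\eta\pi^T\sigma/k}.$$

**Step 3:** If Step 2 has been executed $\lceil8k\ln n\rceil$ times, return "slack". Otherwise go to Step 1.

The vector $\pi$ stays positive with sum $k$, so $\|b\|_1\le3k$. The function $\varphi$ is convex by monotonicity. Thus Theorem 2.1 applies, and the test solves $O(k^2\log^2n)$ systems. Their matrices have the form $\tilde M+\tilde M^T+D_1+\tilde M^TD_2\tilde M$, with $D_1,D_2$ positive diagonal.

**Lemma 4.1** *Let $\xi$ be $k$-sparse, with $0\le\xi\le e$, $0\le\tilde F(\xi)\le e$ and $\xi^T\tilde F(\xi)=0$. If the test returns "variable", then $\xi_i<1/2$. If it returns "slack", then $\tilde F_i(\xi)<1/2$.*

*Proof* Write $\zeta=\tilde F(\xi)$ and let $S$ be the support of $\xi$. If $\xi_i\ge1/2$, then $\xi$ is admissible in every call of DRW, and $\varphi(\xi)=0$. By Theorem 2.1, the test cannot return "variable".

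Now suppose that the test returns "slack" and that $\zeta_i\ge1/2$. Every point $z$ computed in Step 1 satisfies
$$z^T\tilde F(z)+2\|(z-l)_-\|_1+4\pi^T\sigma\le1/20.$$
Monotonicity gives $(z-\xi)^T(\tilde F(z)-\zeta)\ge0$, and hence
$$z^T\tilde F(z)\ge\zeta^Tz+\xi^T\tilde F(z)\ge\frac14-\|(z-l)_-\|_1-\sum_{j\in S}\sigma_j.$$
These two inequalities imply $\sum_{j\in S}\sigma_j\ge1/5+4\pi^T\sigma$. In particular, $S\ne\emptyset$. By the choice of $\eta$,
$$\eta\sum_{j\in S}\sigma_j\ge\frac15,\qquad\eta\pi^T\sigma\le\frac1{20}.$$
Each execution of Step 2 therefore increases $\sum_{j\in S}\ln\pi_j$ by at least
$$\ln\Big(1+\frac15\Big)-k\ln\Big(1+\frac1{20k}\Big)>\frac18.$$
The total increase exceeds $k\ln n$. This is impossible, since each $\pi_j$ starts at $k/n$ and never exceeds $k$. □

**Theorem 4.1** *Let $M$ be monotone and let $0<\epsilon\le R/2$. In*
$$O\big(k^2\log^2n\,\log(R/\epsilon)\big)$$
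*rounds one can compute a set $B\subseteq\{1,\dots,n\}$ with the following property. Every $k$-sparse $y\in\mathrm{SOL}(q,M)$ with $y\le Re$ and $F(y)\le Re$ satisfies*
$$F_j(y)\le\epsilon\quad(j\in B),\qquad y_j\le\epsilon\quad(j\notin B).$$

*Proof* We maintain positive vectors $u,s$ and a number $\Delta$ with $u\circ s=\Delta e$, such that $y\le u$ and $F(y)\le s$ for all the solutions in question. Initially $u=s=Re$ and $\Delta=R^2$.

Given $u$ and $s$, put $\tilde F(\xi)=F(u\circ\xi)/s$. Its linear part is $\Delta^{-1}\operatorname{diag}(u)M\operatorname{diag}(u)$, which is monotone. Run the coordinate test for all $i$ in parallel. Halve $u_i$ if the answer is "variable", and halve $s_i$ otherwise. By Lemma 4.1 with $\xi=y/u$, the bounds remain valid, and $\Delta$ is halved.

After $\lceil2\log_2(R/\epsilon)\rceil$ repetitions we have $u_js_j\le\epsilon^2$ for every $j$. Take $B=\{j:s_j\le u_j\}$. □

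One further linear system recovers the solution in two standard cases.

**Corollary 4.1** *Let $y$ and $B$ be as in Theorem 4.1. Under either assumption below, $M_{BB}$ is nonsingular. Define $\bar x_B=-M_{BB}^{-1}q_B$ and $\bar x_j=0$ for $j\notin B$, with $\bar x=0$ if $B$ is empty.*

(i) *If $y$ is the only solution of LCP$(q,M)$ and $y_j+F_j(y)>\epsilon$ for all $j$, then $\bar x=y$.*

(ii) *If $x^TMx\ge\mu\|x\|^2$ for all $x$, where $\mu>0$, then*
$$\|\bar x-y\|\le\sqrt n\,\epsilon\Big(1+\frac{1+\|M\|}\mu\Big).$$

*Proof* (i) By complementarity and Theorem 4.1, $B$ is the support of $y$. If $M_{BB}d=0$ for some $d\ne0$, a small change of $y_B$ along $d$ would give a second solution. Hence $M_{BB}$ is nonsingular, and $M_{BB}y_B+q_B=0$.

(ii) Here $\|M_{BB}^{-1}\|\le1/\mu$. With $N$ the complement of $B$, we have
$$M_{BB}(y_B-\bar x_B)=F_B(y)-M_{BN}y_N.$$
Both $\|F_B(y)\|$ and $\|y_N\|$ are at most $\sqrt n\,\epsilon$, and the estimate follows. □

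**Remark** A zero-sum game with an entrywise positive payoff matrix $A$ corresponds to
$$M=\begin{pmatrix}0&-A^T\\A&0\end{pmatrix},\qquad q=\begin{pmatrix}e\\-e\end{pmatrix}.$$
If its equilibrium is unique, the solution $y$ of this LCP is unique, and $y+F(y)>0$ by strict complementarity in linear programming. Corollary 4.1(i) then applies for any $\epsilon\le R/2$ below the least entry of $y+F(y)$. Here $k$ is the total number of pure strategies used by the two players.

## 5 Conclusions

For symmetric positive semidefinite LCPs, and for linear programs in standard form, a $k$-sparse solution permits high accuracy in a number of parallel rounds that is linear in $k$. The dimension, the scale of the data and of the solutions, and the accuracy enter only through logarithms. For nonsymmetric monotone LCPs, a complementary index set can be identified with quadratic dependence on $k$.

These results do not solve the NP-hard problem of finding a sparsest solution. They use its sparsity without having to find it. The analysis assumes exact arithmetic, and we have not optimized the constants or tested the method numerically.

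Two questions remain. One is whether $k$ can be replaced by $\sqrt k$ in Theorem 3.1. The other is whether, in the nonsymmetric case, an approximate solution can be obtained in $\mathrm{poly}(k)$ rounds, up to logarithms, without the assumptions of Corollary 4.1.
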